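# Untrimmed Matching on Generalized Propensity Scores Leaves the Exposure–Covariate Correlation Asymptotically Unchanged in the Normal Linear Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Matching on the generalized propensity score (GPS) cuts the observed range of a continuous exposure into equal bins and matches a copy of the whole sample into each bin. The design is then judged by the exposure–covariate correlation in the matched dataset. We ask whether this correlation vanishes when the GPS model is right. Suppose that matching uses the fitted GPS alone, that empty bins are dropped, and that the caliper satisfies $N^{-\kappa}\le\delta=O(1)$ with $\kappa<1$. In the jointly normal linear model, the multiple correlation after matching then converges to exactly its value $R$ before matching. For a linear outcome, regression on the matched dataset removes only the fraction $\sqrt{1-R^2}$ of the confounding bias. Both results follow from a limit theorem for the shape of the matched dataset. It covers linear exposure models with symmetric errors whose negative joint log-density grows like a power of a strictly convex norm. For this class we also find a sharp threshold for trimming the exposure range, and we estimate it by an order statistic of the residuals. If $\delta\to0$, trimming at this estimate makes the exposure asymptotically uncorrelated with its linear predictor.

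## 1 Introduction

A matched design for a continuous exposure has three tasks: 1) it must choose the exposure levels to be compared; 2) it must find, at each level, units that resemble the target population; and 3) it must show, without using outcomes, that the covariates are balanced.

Wu et al. (2024) proposed a design that addresses all three. It builds on the GPS of Imbens (2000) and Hirano and Imbens (2004), and on the multi-level matching of Yang et al. (2016). Equal bins cover the observed exposure range. In each bin, every sample member is matched to the unit with the closest GPS. The bins are pooled, and the design is accepted if the pooled correlations between exposure and covariates are small. Regressions are then fitted to the pooled data.

The theory of Wu et al. concerns one fixed exposure level and a GPS bounded away from zero. The balance check and the pooled regression involve all levels at once, and the observed range grows with the sample. In practice balance can be hard to reach. Khoshnevis et al. (2023) report maximal absolute correlations of 0.198, 0.123 and 0.094 after trimming 1%, 5% and 10% from each tail of the exposure, and they attribute the pattern to poor overlap at the boundary. To our knowledge, no result says what these correlations converge to, even when the GPS model is correct.

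For binary exposures there is a classical theory of how much bias matching removes from normal and ellipsoidal covariates (Cochran and Rubin, 1973; Rubin, 1976; Rubin and Thomas, 1992). Sävje (2022) showed that matching without replacement can be inconsistent because controls run out. Recent work treats balance under inexact matching (Jin, 2026) and nearest-neighbor matching on unbounded supports (Viel, 2026). These papers compare a fixed number of groups. Here the number of groups diverges, and a positive fraction of them lie far in the tails. We therefore use the limit set of a scaled sample, an idea from extreme value theory (Davis et al., 1988). We also adapt the rotation argument of Rubin and Thomas (1992).

In this paper, we derive the limit of the whole matched dataset, with the GPS estimated from the same sample. Section 2 states the exposure model, and Section 3 describes the algorithm. In Section 4, we prove the limit theorem and deduce that, in the normal linear model, untrimmed matching on the GPS leaves the multiple correlation asymptotically unchanged. In Section 5, we study tuning and trimming. Section 6 discusses the scope of the results. All proofs are in the Supplementary Materials.

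## 2 The Exposure Model and Its Limit Set

Units $j=1,\dots,N$ are independent and identically distributed, with covariates $C_j\in\mathbb R^q$ and exposure
$$W_j=Z_j+\varepsilon_j,\qquad Z_j=\beta^TC_j,\qquad \beta\ne0 .$$
We call $Z_j$ the index and write $V_j=(C_j,\varepsilon_j)$. Translations do not affect the algorithm, so we take $E(C_j)=0$.

**Assumption 1 (Tails).** $V_j$ has a density $f$ that is bounded, is bounded away from zero on compact sets, and satisfies $f(c,\varepsilon)=f(c,-\varepsilon)$. For some $p\ge1$ and some strictly convex norm $\|\cdot\|$,
$$-\log f(v)\sim\|v\|^p/p\qquad\text{as } v\to\infty .$$

This covers the normal distribution, where $p=2$ and $\|\cdot\|$ is the Mahalanobis norm. It also covers elliptical distributions with such tails, and independent coordinates with densities proportional to $\exp(-|t|^p/p)$, $p>1$.

**Assumption 2 (Caliper).** The caliper $\delta=\delta_N$ is nonrandom, and $N^{-\kappa}\le\delta=O(1)$ for some $\kappa<1$.

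Both fixed calipers and the polynomial undersmoothing used in pointwise theory are allowed. Put
$$n=N\delta,\qquad r=(p\log n)^{1/p}.$$
Let $\mathcal B$ be the unit ball of the norm, and define
$$\omega=\max_{\mathcal B}(\beta^Tc+\varepsilon),\qquad b=\max_{\mathcal B}\varepsilon,\qquad \mathcal B_x=\{(c,\varepsilon)\in\mathcal B:\beta^Tc+\varepsilon=x\}.$$
Then $b=1/\|(0,1)\|\le\omega$. On the scale $r$, the bins that contain data will fill $(-\omega,\omega)$. Those that contain units with typical covariates will fill only $(-b,b)$.

**Lemma 1 (Geometry).**

a) For each $\zeta>0$ there is $k(\zeta)>0$ such that $\|(c,\varepsilon)\|^p\ge|\varepsilon/b|^p+k(\zeta)$ whenever $|c|\ge\zeta$ and $|\varepsilon|\le b$.

b) For $0<x<\omega$, the function $|\varepsilon|$ has a unique maximizer on $\mathcal B_x$. This maximizer has $\varepsilon>0$ and is continuous in $x$.

**Definition 1.** The limit curve $v^*(x)=(c^*(x),\varepsilon^*(x))$ is the odd function on $(-\omega,\omega)$ that equals $(0,x)$ for $0\le x\le b$ and equals the maximizer of Lemma 1b) for $b<x<\omega$.

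For $x>b$ we have $\beta^Tc^*(x)\ge x-b>0$.

## 3 Matching Framework

### 3.1 GPS Matching Algorithm

We study the design stage of Algorithm 1 of Wu et al. (2024), with a linear GPS model.

1. Regress $W$ on $C$ by least squares with an intercept. This gives fitted values $\hat Z_j$ and residuals $\hat\varepsilon_j$. The estimated GPS of unit $j$ at level $w$ is $\hat g(|w-\hat Z_j|)$. The function $\hat g$ is strictly decreasing and may depend on the residuals. The usual choice is the fitted normal density.
2. Form consecutive half-open bins $[w-\delta,w+\delta)$, starting at $\min_jW_j$ and continuing to within $\delta$ of $\max_jW_j$. Drop the empty bins, where no match exists.
3. For each midpoint $w$ and each template $i=1,\dots,N$, choose as donor the unit $J$ in the bin that minimizes the $\ell^s$ norm, $1\le s\le\infty$, of
$$\Big(\lambda\,\frac{\hat g(|\hat\varepsilon_J|)-\hat g(|w-\hat Z_i|)}{\text{range of the estimated GPS}},\ \ (1-\lambda)\,\frac{W_J-w}{\text{range of the exposure}}\Big).$$
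Ties are broken by label.
4. Pool the records of all donors, with multiplicity.

Except in Proposition 1, we take the scale parameter $\lambda=1$. This is the value used in the theory of Wu et al. and selected in their application.

### 3.2 Covariate Balance

Let $P_M$ be the distribution, given the data, of a uniformly chosen nonempty bin, an independent uniformly chosen template $i$, and their donor $J$. Moments of the matched dataset are moments under $P_M$. We write them as $E_M$, $\mathrm{Var}_M$, $\mathrm{Cov}_M$ and $\mathrm{Corr}_M$.

Let $R_M$ be the multiple correlation of $W$ with $C$ in the matched dataset. The global balance measure of Wu et al. is the vector of correlations between the exposure and the orthogonalized covariates, and $R_M$ is its Euclidean length. Before matching, the same quantity converges to $R=\mathrm{Corr}(W,Z)$.

## 4 Asymptotic Properties

All limits of quantities computed under $P_M$ are limits in probability. We first describe the matched dataset as a whole.

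**Theorem 1 (Limit Shape).** Suppose Assumptions 1–2 hold and $\lambda=1$. Let $X$ be uniform on $(-\omega,\omega)$.

a) Under $P_M$, the vector $(W_J,C_J)/r$ converges to $(X,c^*(X))$ in distribution and in all moments.

b) If also $\delta\to0$, then $P_M(|w|\le br,\ |Z_J-Z_i|>\zeta)\to0$ for every $\zeta>0$.

Theorem 1 separates two regimes. At levels inside $\pm br$, templates receive donors with the right index, as intended. At levels outside, typical templates have a smaller GPS than any available unit, and they receive the units with the largest residuals. These levels hold a vanishing share of the sample but the share $1-b/\omega$ of the matched dataset.

For elliptical distributions the limit is explicit. We scale the exposure so that $\mathrm{Var}(W)=1$, and write $\Sigma=\mathrm{Var}(C)$ and $\sigma=\sqrt{1-R^2}$.

**Theorem 2 (Correlation and Bias).** Suppose Assumptions 1–2 hold, $\lambda=1$, and $f$ is a function of $c^T\Sigma^{-1}c+\varepsilon^2/\sigma^2$.

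a) $\mathrm{Corr}_M(W,Z)\to R$.

b) For each covariate $C_{(k)}$ that is correlated with $W$ in the population, $|\mathrm{Corr}_M(W,C_{(k)})|\to R$.

c) Let $Y=\tau W+\psi^TC+\xi$, where $\xi$ has mean zero and bounded variance given $(C,W)$. Let $\hat\tau_M$ be the least-squares slope of $Y$ on $W$ in the matched dataset. Then
$$\hat\tau_M-\tau\ \to\ \big(1-\sqrt{1-R^2}\big)\,\psi^T\Sigma\beta ,$$
where $\psi^T\Sigma\beta$ is the asymptotic bias of the unadjusted slope.

Theorem 2 comes from a cancellation. Relative to the exposure, matching multiplies the covariance between index and exposure by $1-\sigma$. It multiplies the standard deviation of the index by the same factor. The bias therefore falls while the correlation stays where it was. For $R=0.5$, $0.7$ and $0.9$, the share of the bias that remains is 13%, 29% and 56%.

No covariate has absolute correlation above $R$ before matching. Part b) thus says that matching raises the absolute correlation of every covariate that starts strictly between $0$ and $R$.

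**Theorem 3 (Unchanged Multiple Correlation).** Suppose $(C,W)$ is nonsingular jointly normal with $\beta\neq0$, Assumption 2 holds, and $\lambda=1$. Then $R_M\to R$.

With the normal choice of $\hat g$, the GPS model in Theorem 3 is correctly specified and fitted by maximum likelihood. The global balance measure nevertheless has the same limiting length before and after matching. The next example shows that this equality depends on the shape of the tails.

**Example 1 (Non-Normal Tails).** Let $q=1$. Suppose $C$ and a multiple of $\varepsilon$ are independent, each with density proportional to $\exp(-|t|^p/p)$, where $p>1$. As $R\to0$, the limit of $\mathrm{Corr}_M(W,Z)$ is asymptotic to
$$\frac{3\sqrt{(p-1)(p+2)}}{2(p+1)}\;R^{\,p/\{2(p-1)\}} .$$
Matching therefore reduces a weak correlation when $p<2$ and increases it when $p>2$.

## 5 Tuning and Trimming

When the balance check fails, the algorithm searches over $(\delta,\lambda)$. The limits in Theorems 2–3 are the same for every caliper satisfying Assumption 2. Changing $\lambda$ does not restore balance either.

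**Proposition 1 (Other Matching Rules).** Suppose Assumptions 1–2 hold, and write $x=w/r$.

a) Fix $\zeta>0$. Consider the event that $b<|x|<\omega$ and the bin contains a unit with
$$\mathrm{sign}(x)\,Z_j/r<|\beta^Tc^*(x)|-\zeta .$$
Its $P_M$-probability tends to zero.

b) For any sequence $\lambda_N\in[0,1]$,
$$\frac{\mathrm{Cov}_M(W,Z)}{\mathrm{Var}_M(W)}\ \ge\ \frac{E\{X\beta^Tc^*(X)\}}{E(X^2)}-o_p(1),$$
with equality when $\lambda=1$. In particular, if $b<\omega$, then $\mathrm{Corr}_M(W,Z)$ stays bounded away from zero.

Part a) applies to every unit in the bin. At the outer levels, no other score, number of matches or nonnegative weighting within bins brings the index closer to its target, to first order. Part b) also covers a data-driven choice among a fixed number of candidate sequences $(\delta,\lambda)$.

What does help is to discard bins, and there is a sharp threshold for how many.

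**Theorem 4 (Trimming Threshold).** Suppose Assumptions 1–2 hold, $\delta\to0$ and $\lambda=1$. Fix $0<a\le\omega$. Retain only the bins whose midpoints lie in an interval with endpoints $(\pm a+o_p(1))r$, and let $X_a$ be uniform on $(-a,a)$. Then, in the trimmed matched dataset,
$$\mathrm{Corr}_M(W,Z)\ \to\ \begin{cases}0, & a\le b,\\[2pt] \mathrm{Corr}\{X_a,\beta^Tc^*(X_a)\}>0, & a>b.\end{cases}$$
If $(C,W)$ is jointly normal and the endpoints are functions of $(W_j,\hat Z_j)_{j\le N}$, then $R_M$ has the same limit.

The threshold can be estimated without knowing $p$ or the norm.

**Corollary 1 (A Trimming Rule).** Let $\hat t$ be the $\lceil1/\delta\rceil$-th largest absolute residual, and retain the bins with $|w-\bar W|\le\hat t$. Under the conditions of Theorem 4, $\hat t/r\to b$ and $\mathrm{Corr}_M(W,Z)\to0$. In the normal model $R_M\to0$ as well.

In the normal model with $\mathrm{Var}(W)=1$, the threshold is $\sqrt{2(1-R^2)\log(N\delta)}$. The rule discards only a share $(N\delta)^{-(1-R^2)+o(1)}$ of the units. Widening its range by any fixed factor greater than one leaves a nonzero limiting correlation.

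## 6 Discussion

We have shown that a correct GPS model does not make the untrimmed matched dataset balanced. The reason is that every nonempty bin receives $N$ matches, however few units it contains. A failed balance check therefore need not indicate a wrong model.

These results do not contradict the pointwise theorems of Wu et al. (2024), which fix the exposure level and assume a GPS bounded away from zero. Nor do they cover the Medicare analysis in that paper, which used a boosted GPS and reported good balance. They do concern the algorithm as published, in the normal linear model that serves there as the example of a parametric GPS. They also give theoretical support to the exposure trimming offered in the accompanying software (Khoshnevis et al., 2023).

There are three limitations. First, we prove no rate of convergence and report no simulations. The scale $r$ grows logarithmically, so we expect the correlation to approach its limit slowly. In the normal model, the outer bins contribute about $(1-\sigma)^2r^2/3$ to the variance of the standardized index, and this must dominate a variance of order one. At $R^2=1/2$ and $N\delta=10^5$ it is only about $0.66$. Second, we treat only linear exposure models, and Assumption 1 excludes bounded covariates and polynomial tails. Third, for $\lambda<1$ we obtain a lower bound and not the exact limit.

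## Supplementary Materials

Throughout, "whp" means with probability tending to one. The letter $K$ denotes constants that do not depend on $N$ or on the small parameter $\gamma$.

### S.1 Proof of Lemma 1

By Assumption 1, $\|(c,\varepsilon)\|=\|(c,-\varepsilon)\|=\|(-c,\varepsilon)\|$. Strict convexity then gives
$$\|(\theta c,\varepsilon)\|<\|(c,\varepsilon)\|\qquad\text{for } c\ne0,\ |\theta|<1. \tag{S1}$$
Part a) follows by taking $\theta=0$ and using compactness.

For part b), note that $\beta\neq0$. Hence any point of $\mathcal B_x$ with norm below one can be moved within $\mathcal B_x$ so as to increase $|\varepsilon|$, or $\varepsilon$. Such points exist because $x<\omega$, so the maximum of $|\varepsilon|$ is positive.

Suppose $(c,\varepsilon)\in\mathcal B_x$ with $\varepsilon<0$, and take $\theta=(x-|\varepsilon|)/(x+|\varepsilon|)$. Then $(\theta c,|\varepsilon|)$ lies in $\mathcal B_x$ and has norm below one by (S1). So every maximizer has $\varepsilon>0$. Two distinct maximizers would have a midpoint of norm below one, so the maximizer is unique.

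The maximum of $\varepsilon$ over $\mathcal B_x$ is concave in $x$, hence continuous. Uniqueness and compactness then give continuity of the maximizer. ∎

### S.2 Preliminary Bounds

Assumption 2 gives $N^{1-\kappa}\le n\le KN$. Assumption 1 gives
$$f(rv)=n^{-\|v\|^p+o(1)}\ \text{ uniformly on compact sets},\qquad P(\|V\|>tr)\le n^{-t^p+o(1)}. \tag{S2}$$
Hence $\max_j|V_j|\le Kr$ whp. Since $E(\varepsilon\mid C)=0$, the fitted intercept $\hat\alpha$ and the error $\hat\beta-\beta$ are $O_p(N^{-1/2})$. Therefore
$$\max_j|\hat Z_j-Z_j|=\max_j|\hat\varepsilon_j-\varepsilon_j|=o_p(1),\qquad P_M(|\hat Z_i|>\gamma r)\to0\ \text{ for each }\gamma>0 . \tag{S3}$$

We use the relative Vapnik–Chervonenkis inequalities (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of sets of finite VC dimension, whp every set $S$ in the class satisfies
$$P(S)\le2P_N(S)+\frac{K\log N}{N},\qquad P_N(S)\le2P(S)+\frac{K\log N}{N}, \tag{S4}$$
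where $P_N$ is the empirical distribution. We apply this to intersections of at most four half-spaces. Because (S4) is uniform, the sets may depend on the fitted coefficients and on the positions of the bins.

**Lemma S.1 (Supply of Donors).** There is a constant $K_0>0$ such that, for each $\gamma\in(0,1)$, the following holds whp. Let $v=(c,\varepsilon)\in\mathcal B$. Let $I$ and $I'$ be intervals whose points lie within $2\gamma r$ of $r(\beta^Tc+\varepsilon)$ and of $r\varepsilon$, respectively. If
$$N|I||I'|\ge n^{\|v\|^p+K_0\gamma},$$
then some unit has $W_j\in I$ and $\hat\varepsilon_j\in I'$.

*Proof.* Let $h$ be the density of $(W,\,W-\hat\alpha-\hat\beta^TC)$ for a new unit, with the coefficients held fixed. Each point of $I\times I'$ equals $r(\beta^Tc'+\varepsilon',\varepsilon')$ for some $v'=(c',\varepsilon')$ with $|v'-v|\le K\gamma$.

Up to a Jacobian bounded away from zero, $h$ at this point is the integral of $f$ over a $(q-1)$-dimensional affine plane. This plane passes within distance $o_p(1)$ of $rv'$, uniformly. Restrict the integral to a unit ball of the plane. By (S2), $h\ge n^{-\|v\|^p-K_0\gamma/2}$ on $I\times I'$ for a suitable $K_0$.

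The set in question therefore has probability at least $n^{K_0\gamma/2}/N$, and (S4) shows that it contains a unit. ∎

### S.3 Proof of Theorem 1

Write $x=w/r$ and $A_i=|w-\hat Z_i|$. Since $\hat g$ is strictly decreasing and $\lambda=1$,
$$\text{no unit in the bin has } |\hat\varepsilon_k| \text{ strictly between } A_i \text{ and } |\hat\varepsilon_J| . \tag{S5}$$
Fix a small $\eta>0$. We treat $x>0$; negative levels are handled in the same way.

**Step 1: the bins.** Let $v^\omega\in\mathcal B$ attain $\omega$. Apply Lemma S.1 with $v=(x/\omega)v^\omega$, $|I|=2\delta$, $|I'|=1$ and $\gamma$ small. Whp, every interval of length $2\delta$ centered in $r[-\omega+\eta,\omega-\eta]$ contains an exposure.

By (S2), the expected number of units outside $(1+\gamma)r\mathcal B$ is at most $Nn^{-(1+\gamma)^p+o(1)}=o(1/\delta)$. Any nonempty bin with $|w|>(1+\gamma)\omega r+\delta$ contains such a unit.

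As $\eta$ and $\gamma$ are arbitrary, the number of nonempty bins is $L=(1+o_p(1))\,\omega r/\delta$, and under $P_M$ the level $x$ converges in distribution to $X$. Call a bin *clean* if all its units lie in $(1+\gamma)r\mathcal B$. For each $\gamma$, the chosen bin is clean with $P_M$-probability tending to one. This step does not depend on $\lambda$.

**Step 2: outer levels, $b+\eta\le x\le\omega-\eta$.** The point
$$v=(1-\gamma)v^*(x)+\gamma(x/\omega)v^\omega$$
lies in $\mathcal B_x$ and has norm at most $1-\gamma\eta/\omega$. Apply Lemma S.1 to it with a sufficiently small parameter. Whp every such bin contains a unit $k$ with
$$\{\varepsilon^*(x)-K\gamma\}r\le|\hat\varepsilon_k|\le br+1 .$$

A template with $|\hat Z_i|\le\eta r/2$ has $A_i\ge(b+\eta/2)r>|\hat\varepsilon_k|$. By (S5), its donor satisfies $|\hat\varepsilon_J|\ge\{\varepsilon^*(x)-K\gamma\}r$. In a clean bin the donor also satisfies $V_J/r\in(1+\gamma)\mathcal B$ and $|W_J/r-x|\le\delta/r$.

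By (S3), Lemma 1b) and compactness, these constraints make $|V_J/r-v^*(x)|$ arbitrarily small, uniformly in $x$, once $\gamma$ is small and $N$ is large.

**Step 3: inner levels, $\eta\le x\le b-\eta$.** The GPS does not distinguish a residual from its negative. We must therefore exclude donors that have the right absolute residual and atypical covariates. Put
$$\Delta(x)=n^{-1+(x/b)^p+K_0\gamma}.$$
Take $\gamma<\eta/2$ small enough that $\Delta(x)\to0$ uniformly in $x$.

Consider templates with $|\hat Z_i|\le\gamma r$, for which $A_i=w-\hat Z_i$. Apply Lemma S.1 with $v=(0,x)$ and $I$ equal to the bin. Both $(A_i-\Delta,A_i)$ and $(A_i,A_i+\Delta)$ contain residuals of units in the bin. By (S5),
$$\big||\hat\varepsilon_J|-A_i\big|<\Delta(x). \tag{S6}$$

A given unit $j$ thus serves only templates whose $\hat Z_i$ lies in an interval of length $2\Delta(x)$. The densities of $\tilde\beta^TC$ are uniformly bounded for $\tilde\beta$ near $\beta$, and $N\Delta(x)/\log N\to\infty$. By (S4), unit $j$ serves at most $KN\Delta(x)$ of these templates.

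Moreover, unit $j$ serves none of them unless $\big||\varepsilon_j|/r-x\big|\le2\gamma$. In that case $|\varepsilon_j|\le br$ and $\Delta(x)\le n^{-1+|\varepsilon_j/(br)|^p+K\gamma}$.

Fix $\zeta>0$. Whp,
$$P_M\big(\eta\le x\le b-\eta,\ |\hat Z_i|\le\gamma r,\ |C_J|>\zeta r\big)\le\frac KL\sum_{j=1}^N n^{-1+|\varepsilon_j/(br)|^p+K\gamma}\,\mathbf 1\{\zeta r<|C_j|\le Kr,\ |\varepsilon_j|\le br\}.$$
The region in the indicator has volume $n^{o(1)}$. By (S2) and Lemma 1a), the sum has expectation at most
$$Nn^{-1-k(\zeta)+K\gamma+o(1)}=\delta^{-1}n^{-k(\zeta)+K\gamma+o(1)} .$$
For small $\gamma$ this is $o(1/\delta)$, so the bound tends to zero. Together with (S3), this shows that $C_J/r\to0$ at the inner levels.

**Step 4: conclusion.** The levels not treated in Steps 2–3 have $P_M$-probability $O(\eta)+o_p(1)$. Letting $\eta\to0$ gives the convergence in distribution in a). The moments converge because $\max_j|V_j|\le Kr$ whp.

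For b), take $\zeta$ in Step 3 so small that $x\ge\eta$ and $|C_J|\le\zeta r$ force $\hat\varepsilon_J>0$. Then (S6) gives $|\hat Z_J-\hat Z_i|\le\delta+\Delta(x)\to0$. Now apply (S3) and let $\eta\to0$. ∎

### S.4 Proof of Theorem 2

The norm is a multiple of the Mahalanobis norm, so
$$\mathcal B=\{(c,\varepsilon):c^T\Sigma^{-1}c+\varepsilon^2/\sigma^2\le\omega^2\},\qquad b=\sigma\omega .$$
For a given value of $\beta^Tc$, the form $c^T\Sigma^{-1}c$ is smallest when $c$ is proportional to $\Sigma\beta$. Write $c=\omega u\,\Sigma\beta/R$. On the boundary of $\mathcal B_{\omega t}$, with $\varepsilon>0$, we have $Ru+\sigma\sqrt{1-u^2}=t$. The largest $\varepsilon$ corresponds to the smaller root $u$. Hence
$$c^*(\omega t)=\omega\,y(t)\,\Sigma\beta/R,\qquad y(t)=\mathrm{sign}(t)\big(R|t|-\sigma\sqrt{1-t^2}\big)_+ .$$

Let $T$ be uniform on $(-1,1)$. Then $E(T^2)=1/3$ and $E\,y(T)=0$. Using $\int_\sigma^1t\sqrt{1-t^2}\,dt=R^3/3$ and $R^2=1-\sigma^2$, we obtain
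$$E\{Ty(T)\}=\frac{R(1-\sigma^3)-\sigma R^3}{3}=\frac{R(1-\sigma)}3,$$
$$E\{y(T)^2\}=\frac{(R^2-\sigma^2)(1-\sigma^3)}{3}+\sigma^2(1-\sigma)-\frac{2\sigma R^4}{3}=\frac{(1-\sigma)^2}{3}.$$
Thus $\mathrm{Corr}\{T,y(T)\}=R$. Theorem 1a) now gives a) and b), because $\mathrm{Cov}(C,W)=\Sigma\beta$. It also gives
$$\mathrm{Cov}_M(C,W)/\mathrm{Var}_M(W)\to(1-\sigma)\Sigma\beta .$$

For c), it remains to control the noise term $\mathrm{Cov}_M(\xi,W)/\mathrm{Var}_M(W)$. The matching weights do not depend on outcomes and are at most one. Given all covariates and exposures, the noise term therefore has mean zero and variance at most $K/\mathrm{Var}_M(W)$, which tends to zero. ∎

### S.5 Proof of Theorem 3

**Lemma S.2 (Rotation).** Let $(C,W)$ be nonsingular jointly normal with $\beta\neq0$. Let $\pi_1,\dots,\pi_N$ be probability weights that are functions of $(W_j,\hat Z_j)_{j\le N}$, with $\max_j\pi_j\to0$ in probability. Suppose the weighted variances of $W$ and $Z$ are bounded away from zero whp. Then the weighted multiple correlation of $W$ with $C$ equals $|\mathrm{Corr}_\pi(W,Z)|+o_p(1)$.

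*Proof.* Use bold letters for sample vectors and matrices. Let $H$ be the orthogonal complement of $\mathrm{span}(\mathbf 1,\mathbf W,\hat{\mathbf Z})$ in $\mathbb R^N$. The column space of $(\mathbf 1,\mathbf C)$ is $\mathrm{span}(\mathbf 1,\hat{\mathbf Z})\oplus\mathcal V$, where $\mathcal V\subset H$ has dimension $q-1$.

Given $\mathbf W$, the matrix $\mathbf C$ is $\mathbf W$ times a fixed row vector, plus a matrix with independent identically distributed centered normal rows. Its conditional law is therefore invariant under orthogonal maps that fix $\mathbf 1$ and $\mathbf W$. Such maps act equivariantly on $(\hat{\mathbf Z},\mathcal V)$. Hence, given $(\mathbf W,\hat{\mathbf Z})$, the subspace $\mathcal V$ is uniformly distributed in $H$.

The multiple correlation depends on $\mathbf C$ only through the column space. We may thus replace $\mathbf C$ by $(\hat{\mathbf Z},\Pi_H\mathbf G)$. Here $\Pi_H$ is the projection on $H$, and $\mathbf G$ is an independent $N\times(q-1)$ standard normal matrix.

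The sample covariance matrix of $(W,\hat Z)$ has a nonsingular limit. Consequently the entries of $\Pi_H\mathbf G-\mathbf G$ are uniformly $O_p(\sqrt{\log N/N})$.

Let $s_j$ stand for $1$, or for $W_j$ or $\hat Z_j$ standardized under $\pi$. Each coordinate of $\sum_j\pi_js_jG_j$ has conditional mean zero and variance at most $\max_j\pi_j$. Likewise $\sum_j\pi_jG_jG_j^T\to I$. Under $\pi$, the added columns are therefore asymptotically orthonormal and uncorrelated with $W$ and $\hat Z$.

The multiple correlation is thus $|\mathrm{Corr}_\pi(W,\hat Z)|+o_p(1)$. By (S3), $\hat Z$ may be replaced by $Z$. ∎

The weights $\pi_j=P_M(J=j)$ are functions of $(W_j,\hat Z_j)_{j\le N}$ and are at most $1/L\to0$. Both weighted variances diverge by Theorem 1a). Lemma S.2 and Theorem 2a) prove Theorem 3. ∎

### S.6 Calculation for Example 1

Let $p'=p/(p-1)$. Scale the exposure so that the norm is $(|c|^p+|\varepsilon/b|^p)^{1/p}$, with $\beta>0$ and $\beta^{p'}+b^{p'}=1$. Then $\omega=1$, and $R\sim\beta$ as $\beta\to0$.

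For $x>b$, the value $s=c^*(x)$ solves $x=\beta s+b(1-s^p)^{1/p}$ with $0<s<\beta^{p'-1}$. Substitute $s=\beta^{p'-1}u$. Then $x\to1$ and $dx=\beta^{p'}\{1-u^{p-1}+o(1)\}\,du$, uniformly in $u\in(0,1)$. Hence
$$\int_b^1xc^*(x)\,dx\sim\frac{(p-1)\beta^{2p'-1}}{2(p+1)},\qquad\int_b^1c^*(x)^2\,dx\sim\frac{(p-1)\beta^{3p'-2}}{3(p+2)} .$$
The squared limiting correlation is three times the square of the first integral, divided by the second. This gives the stated formula. ∎

### S.7 Proof of Proposition 1

Take $b+\eta\le x\le\omega-\eta$, $\gamma$ small and $N$ large. By Lemma 1b) and compactness, every unit in a clean bin has $\varepsilon_j/r\le\varepsilon^*(x)+\zeta/2$. It then has $Z_j/r\ge\beta^Tc^*(x)-\zeta$. With Step 1 of S.3, this proves a).

For b), we first show that
$$P_M(\eta\le x\le b-\eta,\ Z_J<-2\zeta r)\to0 .$$
Take $\gamma<\zeta/4$ small and a template with $|\hat Z_i|\le\gamma r$. Apply Lemma S.1 with $v=(0,x)$, with $I=(w-\delta\Delta(x),w+\delta\Delta(x))$, and with a unit interval $I'$ inside $(r(x+\gamma),r(x+2\gamma))$. It provides a unit $k$ in the bin with
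$$|W_k-w|<\delta\Delta(x),\qquad A_i<\hat\varepsilon_k<(x+2\gamma)r .$$

If $Z_J<-2\zeta r$, then $\varepsilon_J>(x+\zeta)r$. Unit $k$ is then strictly closer to the template than $J$ in the GPS. It cannot also be strictly closer in exposure, whatever the value of $\lambda$. So the bin contains a unit with
$$|W_j-w|<\delta\Delta(x),\qquad\varepsilon_j>(x+\zeta)r. \tag{S7}$$

Condition on the smallest exposure and on its label. This fixes the grid of midpoints. When the smallest exposure is below the median of $W$, the other units are conditionally independent with density at most $2f$. Since $\|(c,\varepsilon)\|\ge|\varepsilon|/b$, Assumption 1 gives
$$\sup_{w'}\int f(c,w'-\beta^Tc)\,\mathbf 1\{w'-\beta^Tc>(x+\zeta)r\}\,dc\le n^{-\{(x+\zeta)/b\}^p+o(1)} .$$
Because $(x+\zeta)^p-x^p\ge\zeta^p$, the expected number of these units satisfying (S7) in a given bin is at most $n^{-(\zeta/b)^p+K_0\gamma+o(1)}$. For small $\gamma$ this tends to zero uniformly. The fraction of bins containing a unit that satisfies (S7) therefore tends to zero, which proves the claim.

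Combine the claim with a), and argue in the same way for $x<0$. For every $\zeta>0$, with $P_M$-probability tending to one,
$$\mathrm{sign}(x)Z_J/r\ge|\beta^Tc^*(x)|-\zeta .$$
Also, $Z_J/r$ is bounded whp and $E_M(W)/r\to0$. It follows that
$$\mathrm{Cov}_M(W,Z)/r^2\ge E\{X\beta^Tc^*(X)\}-o_p(1).$$
Step 1 gives $\mathrm{Var}_M(W)/r^2\to E(X^2)$, which proves the inequality. Equality for $\lambda=1$ is Theorem 1a). The last assertion follows because $\mathrm{Var}_M(Z)\le Kr^2$ whp. ∎

### S.8 Proofs of Theorem 4 and Corollary 1

Trimming conditions $P_M$ on an event whose probability tends to $a/\omega>0$. For $a>b$, the limit follows from Theorem 1a). It is positive because $c^*$ is odd and $\beta^Tc^*(x)>0$ for $x>b$.

Now let $a\le b$. The bin and the template are independent under $P_M$. By Theorem 1b), $(W_J/r,Z_J)$ converges in distribution to $(X_a,Z)$ with independent components. Put $m^2=E_M(Z_J^2)$. By this convergence, $m$ is bounded away from zero whp.

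Let $g$ be either $1$ or $W_J/r$, both of which are bounded. For $t>0$, the Cauchy–Schwarz inequality gives
$$|E_M(gZ_J)|\le\big|E_M\big(gZ_J\mathbf 1\{|Z_J|\le t\}\big)\big|+Km\,P_M(|Z_J|>t)^{1/2}.$$
Let $N\to\infty$ and then $t\to\infty$. Since $E(Z)=0$, we obtain $E_M(gZ_J)=o_p(m)$. Hence $\mathrm{Var}_M(Z)=(1+o_p(1))m^2$ and $\mathrm{Cov}_M(W/r,Z)=o_p(m)$, so the correlation tends to zero.

In both cases the weighted variances are bounded away from zero and the largest weight tends to zero. Lemma S.2 gives the statement about $R_M$.

For Corollary 1, combine (S2) with the bound $\|(c,\varepsilon)\|\ge|\varepsilon|/b$, which is an equality at $c=0$. The number of units with $|\varepsilon_j|>tr$ is then binomial with mean $\delta^{-1}n^{1-(t/b)^p+o(1)}$. Whp it exceeds $\lceil1/\delta\rceil$ if $t<b$, and it is smaller than $1/\delta$ if $t>b$. With (S3), this gives $\hat t/r\to b$. Since $\bar W=o_p(1)$, Theorem 4 applies with $a=b$. ∎
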